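# Accelerating the BMuon Oracle: Concave Channel Allocation in $\widetilde O(\varepsilon^{-1/2})$ Exact Polar Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Muon (BMuon) divides a budget $K$ among $N$ hidden channels by maximizing a sum of weighted nuclear norms. Its minorization–maximization (MM) update is known to converge, but was introduced without a rate. We study this problem for fixed momenta and exact polar factors. At the exponent $\alpha=1/2$ used in practice, $T$ MM steps from the uniform allocation attain a fraction $(K/N)^{1/(4T+2)}$ of the optimum, and the worst-case error decays no faster than $1/T$. Our main result is a quadratic acceleration. For every $0<\alpha\le1/2$, a deterministic method reaches relative error $\varepsilon$ with $O(\varepsilon^{-1/2}\log^5(N/\varepsilon))$ polar evaluations, independently of the spectra of the momenta. At $\alpha=1/2$, the exponent of $\varepsilon$ is optimal among methods that use only channel scores and treat channels symmetrically. The upper bound holds for every smooth, concave, logarithmically homogeneous objective with convex partial derivatives. In exact arithmetic it therefore gives $\widetilde O(\varepsilon^{-1/2})$ iterations for John ellipsoids of symmetric polytopes and for maximum-likelihood mixture weights, and $\widetilde O(\varepsilon^{-3/2})$ matrix–vector products for covering linear programs.

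## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). To make the trained network prunable, Assalouh et al. (2026) proposed BMuon, in which hidden channels share an update budget. Computing the steepest direction then requires solving an allocation problem, and each gradient of that problem costs a polar factorization of every MLP momentum matrix. They approximate the allocation by an MM update, prove its asymptotic convergence, and leave approximation guarantees open. Such guarantees are the input needed by analyses of Muon-type methods with inexact oracles (Qian and Richtárik, 2026). This leads to our question: how many polar evaluations does the BMuon oracle require?

The difficulty is that the gradient of the objective is not Lipschitz. It blows up as allocations approach zero, which is where a sparsifying method must operate. The MM update avoids this problem by changing allocations multiplicatively. It belongs to the same family as the multiplicative algorithm for optimal design (Silvey et al., 1978) and the EM iteration for mixture weights and portfolios (Cover, 1984).

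The closest earlier rates concern that family. Cohen et al. (2019) obtain $O(\varepsilon^{-1}\log N)$ iterations for the John ellipsoid. Zhao (2022) obtains the same order for averaged iterates on logarithmically homogeneous objectives with log-convex gradients, essentially the class studied here. Standard acceleration does not apply. Relative smoothness alone does not permit it for Bregman methods (Dragomir et al., 2022), and the $1/T^2$ behavior that Hanzely et al. (2021) observe on design and Poisson problems is certified only after the run. Accelerated guarantees are known for packing programs and nonnegative least squares, but they use sequential coordinate updates (Allen-Zhu and Orecchia, 2015; Diakonikolas et al., 2022).

We show that the whole class can be accelerated with full-gradient steps, at a polylogarithmic cost. The algorithm follows a known template: optimistic mirror ascent (Rakhlin and Sridharan, 2013), with gradients evaluated at a running average (Cutkosky, 2019; Joulani et al., 2020). The new ingredient is a proof that the iteration creates the smoothness it needs. A running average can decrease only slowly, so each partial derivative can increase only slowly. This gives a one-sided bound on the gradient, and convexity of the partial derivatives turns that bound into a Hessian bound. The use of monotone growth in place of conditioning is in the spirit of positive linear programming (Luby and Nisan, 1993).

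**Contributions.** All results assume fixed problem data and exact arithmetic.

- We determine the worst-case rate of BMuon's MM update at $\alpha=1/2$ (Section 3).
- We give an $\widetilde O(\varepsilon^{-1/2})$ algorithm for the concave regime $0<\alpha\le1/2$, and more generally for all objectives in Definition 1 (Section 4.1).
- We prove an $\Omega(\varepsilon^{-1/2})$ lower bound for symmetric score methods at $\alpha=1/2$ (Section 4.2).
- We derive consequences for John ellipsoids, mixture likelihoods and covering programs (Section 4.3).

## 2 The Allocation Problem

### 2.1 Setup and BMuon Preliminaries

**Objective.** Index all channels by $j\in[N]$ and write $|x|=\sum_jx_j$. Vector inequalities, products and exponentials are coordinatewise. For momenta $M\ne0$, BMuon maximizes

$$
\Phi(\mu)=\sum_\ell\Big(\|D_{\mu^\ell}^\alpha M_1^\ell\|_*+\|M_2^\ell D_{\mu^\ell}^\alpha\|_*\Big)
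\quad\text{over}\quad
\mathcal K=\{\mu\in[0,1]^N:|\mu|=K\},
$$

where $D_{\mu^\ell}$ is the diagonal matrix of the allocations in block $\ell$. Let $\Phi^\star$ be the maximum. We take $1\le K\le N$, since smaller budgets reduce to $K=1$ by scaling.

An allocation $\mu$ defines a feasible BMuon direction

$$
\Delta_1^\ell=D_{\mu^\ell}^\alpha\operatorname{Polar}(D_{\mu^\ell}^\alpha M_1^\ell),\qquad
\Delta_2^\ell=\operatorname{Polar}(M_2^\ell D_{\mu^\ell}^\alpha)D_{\mu^\ell}^\alpha,
$$

with $\langle M,\Delta\rangle=\Phi(\mu)$. An approximation to $\Phi^\star$ is thus an approximation to the oracle with the same ratio.

**Scores.** Let $m_{ij}$ be the row or column of the $i$th momentum matrix that belongs to channel $j$, and zero if there is none. This notation also covers gated blocks. For $\mu>0$, set

$$
X_i(\mu)=\sum_j\mu_j^{2\alpha}m_{ij}m_{ij}^\top,\qquad
\psi_j(\mu)=\sum_i m_{ij}^\top X_i(\mu)^{-1/2}m_{ij},
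$$

where $X_i$ acts on the span of the $m_{ij}$. Then $\Phi=\sum_i\operatorname{tr}X_i^{1/2}$. The *score* $a_j=\mu_j^\alpha\psi_j$ is the inner product of channel $j$'s momenta with the corresponding slices of the polar factors. The scores determine the value and the gradient:

$$
\Phi(\mu)=\sum_j\mu_j^\alpha a_j,\qquad \partial_j\Phi(\mu)=\alpha\mu_j^{\alpha-1}a_j. \tag{1}
$$

A *polar evaluation* computes the exact polar factors, and hence all scores, at one positive vector $\mu$.

### 2.2 Admissible Objectives

**Definition 1.** A twice continuously differentiable function $F:\mathbb R_{>0}^N\to\mathbb R$ is *admissible* if

1. $F$ is concave;
2. $F(sx)=F(x)+\log s$ for all $s>0$;
3. every coordinate of $g:=\nabla F$ is convex.

The second condition gives $\langle g(x),x\rangle=1$. For positive $\mu\in\mathcal K$, the Frank–Wolfe gap is therefore

$$
\operatorname{gap}(\mu)=\max_{\nu\in\mathcal K}\langle g(\mu),\nu\rangle-1.
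$$

By concavity, it is an upper bound on $\sup_{\mathcal K}F-F(\mu)$.

**Lemma 2.** *For $0<\alpha\le1/2$, the function $F=\alpha^{-1}\log\Phi$ is admissible.*

Appendix A contains the proof.

## 3 The Rate of the MM Update

Let $\alpha=1/2$. Assalouh et al. (2026, Section 4) prove that

$$
\Phi(\mu)\ge Q(\mu\mid\bar\mu):=\sum_j\psi_j(\bar\mu)\sqrt{\bar\mu_j\mu_j}, \tag{2}
$$

with equality at $\mu=\bar\mu$. Their update maximizes $Q(\cdot\mid\mu^{(t)})$ over $\mathcal K_\vartheta=\{\mu\in\mathcal K:\mu\ge\vartheta\}$. We allow any floor $0\le\vartheta<K/N$.

**Theorem 3 (Worst-case MM rate).** *Let $\alpha=1/2$, suppose every channel has a nonzero momentum slice, and start from $\mu^{(0)}=(K/N)\mathbf 1$. Then*

$$
\Phi(\mu^{(T)})\ge(K/N)^{1/(4T+2)}\max_{\mathcal K_\vartheta}\Phi.
$$

*Conversely, for $\vartheta=0$, integer $K\le N/2$ and every $T$, there are momenta with*

$$
\Phi(\mu^{(T)})\le\big(K/(N-K)\big)^{1/(8T+4)}\,\Phi^\star.
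$$

Appendix B contains the proof.

**Interpretation.** The guarantee depends only on the budget fraction. At $K=0.2N$, one MM step attains $76\%$ of the floored optimum and four steps attain $91\%$, for a model of any size. High accuracy is expensive, however. With no floor and integer $K\le N/3$, the worst case takes $\Theta(\varepsilon^{-1}\log(N/K))$ steps as $\varepsilon\to0$.

## 4 Accelerated Allocation

### 4.1 Algorithm and Guarantee

**Theorem 4 (Acceleration).** *Let $F$ be admissible, $1\le K\le N$ and $0<\varepsilon<1/2$. A deterministic algorithm returns a positive $\mu\in\mathcal K$ with $\operatorname{gap}(\mu)\le\varepsilon$ after*

$$
O\big(\varepsilon^{-1/2}\log^5(N/\varepsilon)\big)
$$

*evaluations of $\nabla F$, with $O(N)$ further scalar operations per evaluation. The implied constants are absolute. In particular, for $0<\alpha\le1/2$, this many polar evaluations give a BMuon direction with $\langle M,\Delta\rangle\ge(1-\varepsilon)\Phi^\star$.*

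We put a price $\lambda$ on the budget and find it by bisection. For each price, Algorithm 1 approximately maximizes $G(x)=F(x)-\lambda|x|$ over $(0,1]^N$. For a horizon $T$, its parameters are

$$
\varphi=\frac1{NT^2},\quad \Lambda=\lceil\log(NT^3)\rceil,\quad b=64\Lambda,\quad \tau=b^2,\quad c=\frac{\Lambda}{\tau^2},\quad t_0=16b^3. \tag{3}
$$

Write $A_t=t(t+1)/2$ and $r_t=g(x_t)/\lambda-\mathbf 1$.

> **Algorithm 1: Allocation at price $\lambda$**
>
> 1. Set $x\leftarrow\varphi\mathbf 1$. For $\lceil\log_2(1/\varphi)\rceil$ rounds, simultaneously set $x_j\leftarrow\min\{1,2x_j\}$ for all $j$ with $g_j(x)>\lambda$.
> 2. Set $x_{t_0}=y_{t_0}=x$.
> 3. For $t=t_0+1,\dots,T$:
>    - $U_t=\mathbf 1+\frac{t-1}{2}(\mathbf 1-x_{t-1})$
>    - $z_t=\operatorname{clip}_{[\varphi,U_t]}\big(y_{t-1}e^{ct\,r_{t-1}}\big)$
>    - $x_t=(A_{t-1}x_{t-1}+tz_t)/A_t$
>    - $y_t=\operatorname{clip}_{[\varphi,U_t]}\big(y_{t-1}e^{ct\,r_t}\big)$
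> 4. Return $x^\lambda=\sum_{t>t_0}t\,x_t\big/\sum_{t>t_0}t$.

Each iteration evaluates one gradient. The bound $U_t$ is the largest value of $z_t$ that keeps $x_t\le\mathbf 1$.

**Proposition 5.** *Let $F$ be admissible, $1\le K\le N$, $0<\lambda\le1/K$ and $T\ge2t_0$. For an absolute constant $C$ and every $\nu\in\mathcal K$,*

$$
\langle g(x^\lambda),\nu\rangle\le1+\lambda(K-|x^\lambda|)+C\Lambda^8/T^2.
$$

Appendix C proves both statements.

**Interpretation.** If $g_j$ exceeds the price by more than a relative amount $\widetilde O(1/t)$, it must have exceeded the price for many steps. Exponential growth then drives channel $j$ to its cap. Channels near the cap are harmless, because the objective is well conditioned there. A channel far below the price has its mirror variables at the floor and is also harmless. Every other channel has a gradient confined to a narrow interval, which bounds the curvature it sees.

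### 4.2 A Lower Bound

A *symmetric score method* proposes positive vectors, observes their scores, and outputs an allocation. We impose one condition: two channels with identical histories of proposals and scores receive identical values in the next proposal and in the output. The rules may otherwise use arbitrary global information. Both MM from the uniform allocation and the algorithm of Theorem 4 have this form.

**Theorem 6 (Optimality among symmetric score methods).** *For every $T$, there is a single MLP block with $\alpha=1/2$, $K=1$ and $N=2T+2$ on which every symmetric score method using $T$ polar evaluations returns $\mu$ with*

$$
\Phi(\mu)\le\Big(1-\frac1{32(T+1)^2}\Big)\Phi^\star.
$$

The proof, in Appendix D, builds a chain in the style of Nesterov (2004) from the coupling between the block's two matrices.

### 4.3 Consequences beyond BMuon

**Corollary 7.** *Let $0<\varepsilon<1/2$ and $n_\varepsilon=\varepsilon^{-1/2}\log^5(N/\varepsilon)$. In exact arithmetic, the following probability vectors $x\in\mathbb R^N$ can be computed deterministically.*

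1. *(John ellipsoid.) If $m_1,\dots,m_N$ span $\mathbb R^d$, then $O(n_\varepsilon)$ rounds of leverage scores give $x$ with $m_j^\top(\sum_kx_km_km_k^\top)^{-1}m_j\le(1+\varepsilon)d$ for every $j$.*
2. *(Mixture likelihood.) Let $P\in\mathbb R_{\ge0}^{m\times N}$ have no zero row, and let $\pi$ be a probability vector. Then $O(n_\varepsilon)$ products with $P$ and $P^\top$ give $x$ maximizing $\sum_i\pi_i\log(Px)_i$ to additive error $\varepsilon$.*
3. *(Covering programs.) For such $P$, $O(n_\varepsilon\varepsilon^{-1}\log(2m))$ products give $x$ maximizing $\min_i(Px)_i$ to within a factor $e^{-2\varepsilon}$.*

Appendix E contains the proof. Among iteration bounds that are polylogarithmic in the dimensions and independent of conditioning, the best earlier ones known to us are $\widetilde O(\varepsilon^{-1})$ for the first two problems (Cohen et al., 2019; Zhao, 2022) and $\widetilde O(\varepsilon^{-2})$ for the third (Mahoney et al., 2016).

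## 5 Conclusion

In its concave regime, the BMuon oracle can be approximated with no assumption on the spectra of the momenta. At $\alpha=1/2$, the MM update has worst-case error of order $1/T$, while the best symmetric score method has error $1/T^2$ up to logarithms.

Several limitations remain. The constants in (3) are large, so Theorem 3 gives the better bound at the accuracies used in training. We have not analyzed Newton–Schulz errors or momenta that change during the solve. Theorem 6 does not cover methods that break channel symmetry or use the entries of $M$ to distinguish channels.

---

## Appendix A: Admissible Objectives

This appendix proves Lemma 2 and the curvature bound behind the acceleration.

### A.1 Proof of Lemma 2

The function $\Phi$ is positive, smooth and homogeneous of degree $\alpha$ on the open orthant. It is concave for $\alpha\le1/2$ (Assalouh et al., 2026, Theorem 1). This gives the first two conditions.

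By (1), $g_j=\mu_j^{2\alpha-1}\psi_j/\Phi$. If $\psi_j\equiv0$ there is nothing to prove, so assume $\psi_j>0$. The map $X\mapsto X^{-1/2}$ is operator convex and decreasing (Bhatia, 1997, Chapter V), and each $X_i(\mu)$ is concave in the semidefinite order. Hence $\psi_j$ is convex.

Since $\psi_j$ has degree $-\alpha$, the positive function $\psi_j^{-1/\alpha}$ is quasiconcave and homogeneous of degree one. It is therefore concave, so $\psi_j$ is log-convex. The factors $\mu_j^{2\alpha-1}$ and $1/\Phi$ are also log-convex. Thus $g_j$ is log-convex, hence convex. ∎

### A.2 A Secant Bound on the Curvature

Let $F$ be admissible, so that $g(sx)=g(x)/s$. For $h>0$, the convex function $s\mapsto g_j(x+sh)=g_j(h+x/s)/s$ tends to zero as $s\to\infty$. It is therefore nonincreasing and nonnegative. By continuity,

$$
x\le x'\quad\Longrightarrow\quad g(x)\ge g(x')\ge0. \tag{4}
$$

In particular, $H=-\nabla^2F$ has nonnegative entries. Define the Bregman divergence

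$$
B(x',x)=F(x)+\langle g(x),x'-x\rangle-F(x')\ge0.
$$

**Lemma 8 (Secant bound).** *If $0<p<x$ and $|h_j|\le(x_j-p_j)/2$ for all $j$, then*

$$
B(x+h,x)\le2\sum_j\frac{g_j(p)-g_j(x)}{x_j-p_j}\,h_j^2.
$$

*Proof.* Put $v=x-p$. Fix $s\in[0,1]$, and let $\xi=x+sh$ and $w=\xi-p$. Then $v/2\le w\le2v$. Using convexity of $g_j$, then (4), then convexity again,

$$
(H(\xi)w)_j\le g_j(p)-g_j(\xi)\le g_j(p)-g_j(p+2v)\le2\big(g_j(p)-g_j(x)\big).
$$

The matrix $H(\xi)$ is symmetric with nonnegative entries, and $2h_jh_k\le h_j^2w_k/w_j+h_k^2w_j/w_k$. Hence

$$
h^\top H(\xi)h\le\sum_j\frac{(H(\xi)w)_j}{w_j}h_j^2\le4\sum_j\frac{g_j(p)-g_j(x)}{v_j}h_j^2.
$$

Integrating against $(1-s)\,ds$ proves the claim. ∎

## Appendix B: Proof of Theorem 3

The argument uses a logarithmic potential, as in Arimoto (1972).

**The guarantee.** The iterates are positive, because $Q$ has infinite slope at a zero coordinate. Fix a positive $\nu\in\mathcal K_\vartheta$ and define

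$$
w_j=\nu_j\psi_j(\nu)/\Phi(\nu),\qquad \ell_t=\log\big(\Phi(\nu)/\Phi(\mu^{(t)})\big).
$$

The weights $w_j$ sum to one by (1), and $\ell_t$ is nonincreasing by (2).

Write $\mu=\mu^{(t)}$, $\mu^+=\mu^{(t+1)}$, $S_i=X_i(\mu)^{1/2}$ and $V_i=X_i(\nu)^{1/2}$. Cauchy–Schwarz gives

$$
\psi_j(\nu)^2\le\psi_j(\mu)\sum_im_{ij}^\top V_i^{-1}S_iV_i^{-1}m_{ij}.
$$

Multiply by $\nu_j/\psi_j(\mu)$ and sum over $j$. Since $\sum_j\nu_jm_{ij}m_{ij}^\top=V_i^2$, we get $\sum_j\nu_j\psi_j(\nu)^2/\psi_j(\mu)\le\Phi(\mu)$. Jensen's inequality then yields

$$
\sum_jw_j\log\frac{\psi_j(\mu)}{\psi_j(\nu)}\ge\ell_t. \tag{5}
$$

First-order optimality of $\mu^+$ for the surrogate gives

$$
\sum_j\nu_j\psi_j(\mu)\sqrt{\mu_j/\mu_j^+}\le Q(\mu^+\mid\mu)\le\Phi(\mu^+).
$$

Divide by $\Phi(\nu)$, apply Jensen's inequality with weights $w$, and use (5). This gives

$$
\ell_t+\ell_{t+1}\le\tfrac12\sum_jw_j\log(\mu_j^{(t+1)}/\mu_j^{(t)}).
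$$

Also, (2) with $\bar\mu=\nu$ and Jensen's inequality give $\ell_T\le\frac12\sum_jw_j\log(\nu_j/\mu_j^{(T)})$. Adding these inequalities,

$$
(2T+1)\ell_T\le\tfrac12\sum_jw_j\log(\nu_j/\mu_j^{(0)})\le\tfrac12\log(N/K).
$$

Positive vectors are dense in $\mathcal K_\vartheta$, so the guarantee follows.

**The example.** Let $s=(K/(N-K))^{1/(2T+1)}\le1$. Take $M_2=0$, and let $M_1$ be a single column with $K$ entries equal to $1$ and the rest equal to $\sqrt s$. Then $\Phi^\star=\sqrt K$. An MM step multiplies the ratio of a weak to a strong allocation by $s^2$, and the cap never binds. Therefore

$$
\frac{\Phi(\mu^{(T)})^2}{K}=\frac{K+(N-K)s^{2T+1}}{K+(N-K)s^{2T}}=\frac{2s}{1+s}\le\sqrt s.\qquad∎
$$

## Appendix C: Analysis of the Accelerated Method

Appendix C.1 bounds the gradient from above. Appendix C.2 deduces smoothness along the trajectory. Appendices C.3 and C.4 prove Proposition 5 and Theorem 4.

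**Notation and setup.** Let $\mathrm{KL}(u\|y)=\sum_j(u_j\log(u_j/y_j)-u_j+y_j)$. Extend the trajectory backwards by $x_s=y_s=z_s=x_{t_0}$ for $1\le s\le t_0$. Then $A_sx_s=A_{s-1}x_{s-1}+sz_s$ for all $s\ge2$.

By induction, $x_t\in[\varphi,1]^N$, $\mathbf 1\le U_t\le T\mathbf 1$ and $y_t,z_t\in[\varphi,T]^N$. For $t>t_0$, we have $x_{t,j}=1$ exactly when $z_{t,j}=U_{t,j}$. The parameters satisfy

$$
\varphi e^\Lambda\ge T,\qquad c\tau=\frac1{64b},\qquad t_0=1024\,\tau\Lambda. \tag{6}
$$

Since $A_tx_t$ is nondecreasing, (4) and homogeneity give, for $s\le t$,

$$
\mathbf 1+r_s\ge\frac{A_s}{A_t}(\mathbf 1+r_t),\qquad \frac{A_s}{A_t}\ge\frac{s^2}{t^2}\ge1-\frac{2(t-s)}t. \tag{7}
$$

**Initialization.** In Step 1, an inequality $g_j\le\lambda$ persists once it holds, by (4). A coordinate that is doubled in every round reaches $1$. Each round increases $\lambda|x|$ by at most $\langle g(x),x\rangle=1$. Hence

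$$
r_{t_0,j}>0\ \Longrightarrow\ x_{t_0,j}=1,\qquad \lambda|x_{t_0}|\le3\Lambda. \tag{8}
$$

### C.1 A One-Sided Gradient Bound

**Lemma 9.** *If $t\,r_{t,j}>8\tau$, then $x_{s,j}=1$ for some $s\in[t-\tau,t]$.*

*Proof.* For $t\le t_0$, use (8). For $t>t_0$, (7) shows that every $s\in[t-\tau,t]$ satisfies

$$
r_{s,j}\ge\frac34\cdot\frac{8\tau}t-\frac{2\tau}t=\frac{4\tau}t.
$$

If this window contains $t_0$, use (8) again. Otherwise, suppose that $x_{s,j}<1$ throughout the window.

For $s\in(t-\tau,t]$, both exponents $cs\,r_{s-1,j}$ and $cs\,r_{s,j}$ are at least $2c\tau$. Since $z_{s,j}<U_{s,j}$, the update of $z$ shows that $U_{s,j}>e^{2c\tau}y_{s-1,j}$. The update of $y$ then gives $y_{s,j}\ge e^{2c\tau}y_{s-1,j}$. Thus $y_{t,j}\ge\varphi e^{2c\tau^2}=\varphi e^{2\Lambda}>T$, a contradiction. ∎

### C.2 Smoothness along the Trajectory

**Lemma 10.** *Let $t>t_0$ and $h=t(y_t-z_t)/A_{t-1}$. Then $x_{t-1}-h>0$, and*

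$$
A_{t-1}B(x_{t-1}-h,x_{t-1})\le\frac\lambda c\,\mathrm{KL}(y_t\|z_t).
$$

*Proof.* Write

$$
x=x_{t-1},\qquad \delta=y_t-z_t,\qquad \zeta=\max\{y_t,z_t\},\qquad \omega=\frac t{A_{t-1}}=\frac2{t-1}.
$$

Then $h=\omega\delta$ and $|\delta_j|\le\zeta_j$. Taylor's theorem gives

$$
\mathrm{KL}(y_t\|z_t)\ge\sum_j\frac{\delta_j^2}{2\zeta_j}. \tag{9}
$$

Call $j$ *heavy* if $x_{s,j}=1$ for some $s\in[t-2\tau,t-1]$, and *light* otherwise. Split $h=h^{\mathrm L}+h^{\mathrm H}$ accordingly.

*Light coordinates.* Let $j$ be light. Lemma 9 gives $s\,r_{s,j}\le8\tau$ for $s\in[t-\tau,t-1]$. For $s\in(t-\tau,t]$, it follows from this and (7) that

$$
s\,r_{s-1,j}\le9\tau,\qquad s(r_{s,j}-r_{s-1,j})\le\frac{2s}{s-1}(1+r_{s-1,j})\le5. \tag{10}
$$

Clipping is monotone and does not increase ratios, and $y_{s-1,j}\ge\varphi$. Therefore

$$
y_{s,j}\le e^{5c}z_{s,j},\qquad z_{s,j}\le e^{9c\tau}y_{s-1,j}.
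$$

These inequalities also hold trivially when $s\le t_0$. Chaining them and using (6), we obtain $\zeta_j\le e^{10c\tau(b+1)}z_{s,j}\le2z_{s,j}$ for $s\in[t-b,t-1]$.

Set $k=t-1-b$ and $p=A_kx_k/A_{t-1}$. Then $0<p<x$, and for light $j$,

$$
x_j-p_j=\frac1{A_{t-1}}\sum_{s=t-b}^{t-1}s\,z_{s,j}\ge\frac{b\,\omega\zeta_j}4. \tag{11}
$$

In particular, $2|h_j|\le(x_j-p_j)/2$.

We next bound the numerator in Lemma 8. By homogeneity,

$$
\frac{g_j(p)}\lambda=\frac{A_{t-1}}{A_k}(1+r_{k,j})\le\Big(1+\frac{4b}t\Big)\Big(1+\frac{9\tau}t\Big)\le1+\frac{10\tau}t.
$$

If $\delta_j\ne0$, then one of $y_{t,j}$ and $z_{t,j}$ exceeds $\varphi$. Since $y_{t-1,j}\le T$, the corresponding exponent exceeds $-\Lambda$. By (10), $ct\,r_{t-1,j}>-\Lambda-5c$ in either case. Consequently,

$$
g_j(p)-g_j(x)\le\frac{\lambda(10c\tau+\Lambda+5c)}{ct}\le\frac{2\lambda\Lambda}{ct}.
$$

Lemma 8, (11) and $b=64\Lambda$ now give

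$$
\frac{A_{t-1}}2B(x-2h^{\mathrm L},x)\le\frac{32\lambda\Lambda}{cb}\sum_{j\text{ light}}\frac{\delta_j^2}{\zeta_j}=\frac\lambda c\sum_{j\text{ light}}\frac{\delta_j^2}{2\zeta_j}. \tag{12}
$$

*Heavy coordinates.* Let $j$ be heavy, with $x_{s,j}=1$. Then

$$
x_j\ge\frac{A_s}{A_{t-1}}\ge1-\frac{4\tau-2}{t-1}\ge\frac12.
$$

Hence $\zeta_j\le U_{t,j}\le2\tau$ and $\omega\zeta_j\le x_j/8$. Together with (11), this shows that $\omega\zeta\le x$ in every coordinate. Thus $x_t\le x+\omega z_t\le2x$, and so $g(x)\le2g(x_t)$.

If $\delta_j\ne0$, then one of $y_{t,j}$ and $z_{t,j}$ is below $U_{t,j}$. The corresponding exponent is then less than $\Lambda$. In either case,

$$
g_j(x)\le2\lambda\big(1+\Lambda/(ct)\big).
$$

Apply Lemma 8 with $p=x/2$, for which $g(p)-g(x)=g(x)$. Using $A_{t-1}\omega^2\le3$, $\zeta_j\le2\tau$ and (6),

$$
\frac{A_{t-1}}2B(x-2h^{\mathrm H},x)
\le48\sum_{j\text{ heavy}}g_j(x)\delta_j^2
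\le\frac{192\lambda}c\Big(c\tau+\frac{\tau\Lambda}t\Big)\sum_{j\text{ heavy}}\frac{\delta_j^2}{\zeta_j}
\le\frac\lambda c\sum_{j\text{ heavy}}\frac{\delta_j^2}{2\zeta_j}. \tag{13}
$$

The point $x-h$ is the midpoint of the positive vectors $x-2h^{\mathrm L}$ and $x-2h^{\mathrm H}$. Since $B(\cdot,x)$ is convex, (9), (12) and (13) prove the lemma. ∎

### C.3 Proof of Proposition 5

**One step.** Fix $u\in[\varphi,1]^N$. Write $D_t=\mathrm{KL}(u\|y_t)$ and $\gamma_t=\nabla G(x_t)=\lambda r_t$.

The points $y_t$ and $z_t$ maximize $ct\langle r,\cdot\rangle-\mathrm{KL}(\cdot\|y_{t-1})$ over the box $[\varphi,U_t]$, for $r=r_t$ and $r=r_{t-1}$ respectively. This box contains $u$. The optimality conditions give

$$
\begin{aligned}
ct\langle r_t,u-y_t\rangle&\le D_{t-1}-D_t-\mathrm{KL}(y_t\|y_{t-1}),\\
ct\langle r_{t-1},y_t-z_t\rangle&\le\mathrm{KL}(y_t\|y_{t-1})-\mathrm{KL}(y_t\|z_t).
\end{aligned}
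$$

With $h$ as in Lemma 10, their sum yields

$$
t\langle\gamma_t,u-z_t\rangle\le\frac\lambda c\big(D_{t-1}-D_t-\mathrm{KL}(y_t\|z_t)\big)+A_{t-1}\langle\gamma_t-\gamma_{t-1},h\rangle.
$$

Expanding $B(x_{t-1}-h,x_t)\ge0$ gives

$$
\langle\gamma_t-\gamma_{t-1},h\rangle\le B(x_{t-1},x_t)+B(x_{t-1}-h,x_{t-1}).
$$

Finally, $t(z_t-x_t)=A_{t-1}(x_t-x_{t-1})$, so

$$
t\langle\gamma_t,z_t-x_t\rangle=A_{t-1}\big(G(x_t)-G(x_{t-1})-B(x_{t-1},x_t)\big).
$$

Combining the last three displays with Lemma 10,

$$
t\langle\gamma_t,u-x_t\rangle\le A_{t-1}\big(G(x_t)-G(x_{t-1})\big)+\frac\lambda c(D_{t-1}-D_t). \tag{14}
$$

**Objective values.** Let $u^\star$ maximize $G$ on $[\varphi,1]^N$, and put $e_t=G(u^\star)-G(x_t)\ge0$. Every coordinate with $u_j^\star>\varphi$ has $g_j(u^\star)\ge\lambda$. Thus $\lambda|u^\star|\le1+\lambda N\varphi\le2$.

By concavity and (8), $e_{t_0}\le\lambda|x_{t_0}|\le3\Lambda$. Also, whenever $\lambda|u|\le2$,

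$$
\lambda D_{t_0}\le\lambda|u|\log(1/\varphi)+\lambda|x_{t_0}|\le5\Lambda.
$$

For $u=u^\star$, the left side of (14) is at least $te_t$. Hence $A_te_t+(\lambda/c)D_t$ is nonincreasing, and

$$
e_t\le R/A_t,\qquad R:=3\Lambda A_{t_0}+5\Lambda/c=O(\Lambda^7).
$$

**The certificate.** Given $\nu\in\mathcal K$, take $u=\max\{\nu,\varphi\mathbf 1\}$. Then $\lambda|u|\le\lambda K+T^{-2}\le2$. Summing (14) by parts,

$$
\sum_{t=t_0+1}^Tt\langle\gamma_t,u-x_t\rangle\le R+\sum_{t=t_0+1}^{T-1}te_t\le R(1+2\log T)\le2R\Lambda.
$$

The weights $t$ sum to at least $T^2/4$, and

$$
\langle\gamma_t,u-x_t\rangle=\langle g(x_t),u\rangle-1-\lambda|u|+\lambda|x_t|.
$$

Since each $g_j$ is convex and nonnegative,

$$
\langle g(x^\lambda),\nu\rangle\le\langle g(x^\lambda),u\rangle\le1+\lambda(K-|x^\lambda|)+\frac{8R\Lambda+1}{T^2}.\qquad∎
$$

### C.4 Proof of Theorem 4

Take $T=\lceil C'\varepsilon^{-1/2}\log^4(N/\varepsilon)\rceil$ for a large absolute constant $C'$. Then $T\ge2t_0$, each run uses $O(T)$ gradients, and Proposition 5 gives

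$$
\langle g(x^\lambda),\nu\rangle\le1+\lambda(K-|x^\lambda|)+\varepsilon/2\qquad\text{for all }\nu\in\mathcal K. \tag{15}
$$

This also holds for $\lambda=0$ with $x^0=\mathbf 1$, because $g\ge0$ and $\nu\le\mathbf 1$.

First run $\lambda=1/K$. If $s=|x^\lambda|/K\ge1$, return $\mu=x^\lambda/s\in\mathcal K$. By (15),

$$
\langle g(\mu),\nu\rangle\le s(2-s+\varepsilon/2)\le(1+\varepsilon/4)^2\le1+\varepsilon.
$$

Otherwise, bisect $[0,1/K]$, maintaining prices $\lambda_-<\lambda_+$ with $|x^{\lambda_-}|\ge K>|x^{\lambda_+}|$. This requires no monotonicity in $\lambda$. After $\lceil\log_2(2/\varepsilon)\rceil$ runs, $(\lambda_+-\lambda_-)K\le\varepsilon/2$.

Choose $\theta\in[0,1]$ so that $\mu=(1-\theta)x^{\lambda_-}+\theta x^{\lambda_+}$ has $|\mu|=K$. Convexity of the $g_j$ and (15) give

$$
\operatorname{gap}(\mu)\le\varepsilon/2+(\lambda_+-\lambda_-)\,\theta\,(K-|x^{\lambda_+}|)\le\varepsilon.
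$$

For BMuon, apply this to $F=\alpha^{-1}\log\Phi$. By (1), one polar evaluation supplies its gradient. The gap bound gives $\Phi(\mu)\ge e^{-\alpha\varepsilon}\Phi^\star\ge(1-\varepsilon)\Phi^\star$. One more polar evaluation forms the direction. ∎

## Appendix D: Proof of Theorem 6

**The instance.** Put $\mu_0=\mu_{N+1}=0$ and $q_i=\mu_i+\mu_{i+1}$ for $0\le i\le N$. For each even $i<N$, give $M_1$ a column equal to the indicator of $\{i,i+1\}\cap[N]$. For each odd $i<N$, give $M_2$ a row equal to that indicator. The supports are disjoint within each matrix, so

$$
\Phi(\mu)=\sum_{i=0}^{N-1}\sqrt{q_i},\qquad a_j=\sqrt{\mu_j}\,\big(q_{j-1}^{-1/2}+q_j^{-1/2}\big)\quad(1\le j<N).
$$

**Indistinguishable channels.** For $2\le j\le N-1$, the score is the same function of $(\mu_{j-1},\mu_j,\mu_{j+1})$. By induction, after $t$ evaluations the channels $t+1,\dots,N-t$ have identical histories. The output therefore satisfies $\mu_{T+1}=\mu_{T+2}$.

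**The loss.** Let $\mu^\star$ equal $2/N$ on odd channels and zero on even ones. Then $q_i^\star=2/N$ for $i<N$, and $q_N^\star=0$. Every feasible allocation has $\sum_iq_i=2$, so

$$
\frac{\Phi(\mu)}{\Phi(\mu^\star)}=\frac12\sum_{i=0}^N\sqrt{q_iq_i^\star}=1-\frac14\big\|\sqrt q-\sqrt{q^\star}\big\|_2^2.
$$

In particular, $\mu^\star$ is optimal.

Let $e=\mu-\mu^\star$. The entry $e_{T+1}$ is an alternating sum of the differences $q_i-q_i^\star$ over $i\le T$. The entry $e_{T+2}$ is such a sum over $i\ge T+2$. Since $\mu_{T+1}=\mu_{T+2}$, Cauchy–Schwarz gives

$$
\frac2N=|e_{T+1}-e_{T+2}|\le\|q-q^\star\|_1\le2\sqrt2\,\big\|\sqrt q-\sqrt{q^\star}\big\|_2.
$$

The relative loss is thus at least $1/(8N^2)=1/(32(T+1)^2)$. ∎

## Appendix E: Proof of Corollary 7

**Parts 1 and 2.** Take $K=1$, so that $\operatorname{gap}(x)=\max_jg_j(x)-1$. With $X=\sum_kx_km_km_k^\top$, consider

$$
F(x)=\frac1d\log\det X\qquad\text{and}\qquad F(x)=\sum_i\pi_i\log(Px)_i.
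$$

Both are concave and satisfy $F(sx)=F(x)+\log s$. Their partial derivatives, $m_j^\top X^{-1}m_j/d$ and $\sum_i\pi_iP_{ij}/(Px)_i$, are convex. Theorem 4 applies.

**Part 3.** Let $v>0$ be the optimal value, attained at $\nu$. For $k=1,\dots,n$, where $n=\lceil\varepsilon^{-1}\log(2m)\rceil$, compute $x^{(k)}$ as in Part 2 with

$$
\pi_i^{(k)}\propto\prod_{l<k}\frac1{(Px^{(l)})_i}.
$$

The gap bound at $\nu$ gives $\sum_i\pi_i^{(k)}v/(Px^{(k)})_i\le1+\varepsilon$. By induction,

$$
\sum_i\prod_{k\le n}\frac v{(Px^{(k)})_i}\le m(1+\varepsilon)^n.
$$

Let $x$ be the average of the $x^{(k)}$. The arithmetic–geometric mean inequality gives, for every $i$,

$$
(Px)_i\ge\frac v{m^{1/n}(1+\varepsilon)}\ge e^{-2\varepsilon}v.\qquad∎
$$
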